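# One Oracle Entry Suffices: A Simple Privacy Proof for Dropout-Resilient Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed differential privacy lets federated learning clients protect their updates without trusting the server. The Dordis framework of Jiang, Wang and Chen keeps this protection under client dropout by combining secure aggregation with removable noise. Its main theorem says that a malicious server, helped by some clients, cannot obtain an aggregate with less than the target noise. The published proof imports a long hybrid argument for secure aggregation and extends it to the noise seeds.

We give a direct proof, for the same protocol and corruption threshold, that uses no theorem about secure aggregation. The simulator runs the honest clients on zero inputs and changes one entry of the random oracle. Unless a signature is forged or a secret seed is hit, every execution has exactly the same probability in the real and simulated worlds. The proof also gives the exact noise that remains. This shows that the dropout bound, which Dordis assumes in its text but omits from the theorem statement, cannot be dropped.

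## 1 Introduction

In federated learning with distributed differential privacy (DP), each client adds a share of noise to its update, and secure aggregation (SecAgg) [2] reveals only the sum. A client that drops out takes its noise with it. Dordis [1] answers this with `XNoise`: clients add surplus noise in separately seeded components, and later disclose the seeds of those that were not needed. Its main result [1, Theorem 2] is that a malicious server cannot exploit this step to push the noise below the target.

The difficulty is *adaptivity*. The server names the survivors after it has seen the masked updates, and it may tell different clients different things. The existing proof rewrites the execution step by step until the individual inputs have disappeared (§2.3).

This paper replaces that rewriting with two observations. First, a simulator can place the whole aggregate in the self mask of a *single* client (§3.2). Second, this simulator can be checked on *one fixed execution at a time*. The survivor set is then a constant, and the check is a change of variables in a uniformly random table (§3.1). Cryptography is needed only to show that signatures are not forged and seeds are not guessed.

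The results are stated in §3.3 and proved in full in the appendices.

## 2 Background and Motivation

### 2.1 Scenario

**Parameters.** A set $U$ of $n$ clients holds updates $\Delta_u\in G=\mathbb Z_R^m$. The protocol has a threshold $t$, a dropout tolerance $T<n$, a collusion tolerance $T_C<t$ and a target noise level $\sigma_*^2$. All lengths are polynomial in the security parameter $\eta$.

The noise laws $\chi(\sigma^2)$, taken modulo $R$, are efficiently samplable. As in [1], levels add when independent noises are summed. With $\lambda=t/(t-T_C)$, the noise components have levels

$$\sigma_0^2=\frac{\lambda\sigma_*^2}{n},\qquad \sigma_k^2=\frac{\lambda\sigma_*^2}{(n-k+1)(n-k)}\quad(1\le k\le T).$$

**Threat Model.** A probabilistic polynomial-time (PPT) adversary $M$ controls the server and a fixed set $C\subseteq U$ of $c$ clients during one execution. It chooses all dropouts and the order of all messages. This covers an honest server too, since $M$ may run the server's code.

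**Primitives.** We use the model and primitives of [1, 2].

- *Random oracles.* The mask oracle $O$ is a table of independent uniform elements of $G$. Each noise level $\sigma^2$ has an independent table with independent entries from $\chi(\sigma^2)$.
- *Signatures and encryption.* Signatures are UF-CMA, with trusted verification keys and unambiguously encoded messages. Encryption is IND-CPA and INT-CTXT.
- *Shamir sharing* [3] is over a field $\mathbb F$ with $|\mathbb F|\ge2^\eta$. Any set of fewer than $t$ shares is uniform and independent of the secret.
- *Key agreement* is hashed Diffie–Hellman, $\mathrm{KA}(a,B)=\mathrm{Hash}(B^a)\in\{0,1\}^\eta$, under the 2ODH assumption of [2]. For random key pairs $(a,A)$ and $(b,B)$, this says that $\mathrm{KA}(a,B)$ is pseudorandom given $A$, $B$, an oracle for $\mathrm{KA}(a,X)$ on $X\ne B$, and an oracle for $\mathrm{KA}(b,X)$ on $X\ne A$.

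### 2.2 SecAgg with `XNoise`

Only the honest client's side of the protocol $\pi$ in [1, §3.3] matters for privacy. Client $u$ runs the following stages and halts if a check fails.

- **Setup.** Draw uniform seeds $b_u,g_{u,0},\dots,g_{u,T}\in\mathbb F$. Read $\xi_{u,k}$ at position $g_{u,k}$ of the table for level $\sigma_k^2$. Set $x_u=\Delta_u+\sum_k\xi_{u,k}$.
- **Stage 0.** Generate a channel key pair and a masking key pair $(a_u,A_u)$. Send both public keys, signed.
- **Stage 1.** Receive a list of at least $t$ clients' signed keys. Check the signatures, and that no public key occurs twice. Share $a_u,b_u,g_{u,1},\dots,g_{u,T}$ with threshold $t$. For each other listed client $v$, encrypt $(u,v,\text{the shares for }v)$ under the key agreed from the two channel key pairs, and send it.
- **Stage 2.** Receive ciphertexts attributed to listed clients. Let $N_u$ consist of these clients and $u$, and check that $|N_u|\ge t$. Upload
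$$y_u=x_u+O(b_u)+\sum_{v\in N_u\setminus\{u\}}\gamma_{uv}\,O(s_{uv}).\tag{1}$$
Here $s_{uv}=\mathrm{KA}(a_u,A_v)$ for the listed key $A_v$, and $\gamma_{uv}$ is $1$ if $u>v$ and $-1$ otherwise.
- **Stage 3.** Receive a set $V_u$. Check that $u\in V_u\subseteq N_u$ and $|V_u|\ge t$. Sign $V_u$ together with the round index.
- **Stage 4.** Verify a *certificate*, meaning signatures on $V_u$ from at least $t$ of its members. Decrypt the ciphertexts, checking that the one attributed to $v$ is labelled $(v,u)$. Release the shares of $a_v$ for $v\in N_u\setminus V_u$, the shares of $b_v$ for $v\in V_u$, and the seeds $g_{u,k}$ for $k>n-|V_u|$.
- **Stage 5.** For some $v\in V_u$ selected by the server, release the shares of $g_{v,k}$ for $k>n-|V_u|$.

Let $w$ be the first honest client to verify a certificate. We call $Q=V_w$ the *survivor set*, and write $L=Q\setminus C$ and $d=n-|Q|$. If there is no such client, we put $L=\emptyset$.

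### 2.3 The Existing Proof and Its Limitations

The proof in [1, Appendix B] has five hybrids. The third consists of eight modifications whose justification is delegated to the malicious-security proof of SecAgg [2, Theorem A.2]. They end by programming the self mask of every honest survivor according to a random additive sharing of the aggregate. Two further hybrids treat the noise seeds, and a final computation bounds the noise that these seeds can remove. Since the added hybrids modify the inside of the SecAgg simulator, a reader has to verify the two proofs together.

## 3 Privacy from a Single Oracle Entry

### 3.1 Technical Intuition

Fix everything that the adversary saw, and ask which inputs and mask tables explain it. Two moves turn one explanation into an equally likely one.

- *Erasing.* The self mask of a non-survivor is never opened, so it can absorb any change to that client's input.
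- *Transferring.* The mask between two honest survivors is never opened, so it can absorb a transfer from one input to the other.

These moves bring the sum of the honest survivors' inputs to $w$ and make every other honest input zero. The input of $w$ can then be merged into $O(b_w)$, which the adversary cannot read before $Q$ is fixed.

### 3.2 Simulation with One Overwrite

**Definition 1** (`Ideal`). On a query $Q\subseteq U$ with $|Q|\ge t$, `Ideal` returns $z=\sum_{u\in Q\setminus C}\Delta_u+\rho^*$, where $\rho^*$ is fresh noise of level

$$\nu(Q)=\lambda\sigma_*^2\,\frac{|Q\setminus C|}{\max(|Q|,\,n-T)}.$$

**Definition 2** (`SIM`). Run $M$ against the honest clients, sampling the oracles on demand, with $0$ in place of every honest $x_u$ in (1). When $w$ verifies its certificate, obtain $z=\texttt{Ideal}(Q)$ and overwrite

$$O(b_w)\leftarrow O(b_w)-z',\qquad\text{where } z'=z+\sum_{u\in L}\ \sum_{d<k\le T}\xi_{u,k}.$$

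Finish the run and output the view of $M$.

### 3.3 Security Analysis

As in [1], simulation gives the meaning of "the adversary cannot recover a less noisy aggregate".

**Theorem 1** (Privacy against Malicious Adversaries). *Let $2t>n+c$ and $T_C\ge c$. For every PPT adversary $M$ and all honest updates:*

1. *The view of $M$ in $\pi$ is within negligible statistical distance of the output of `SIM`. The only information that `SIM` has about the updates is at most one aggregate, with noise level $\nu(Q)$.*
2. *$\nu(Q)\ge\sigma_*^2$ for every survivor set within the dropout tolerance, that is, with $|U\setminus Q|\le T$.*

Part 1 is proved in Appendix B and part 2 in Appendix A. When $\nu(Q)\ge\sigma_*^2$, the answer of `Ideal` can be produced by adding further noise to an aggregate of level $\sigma_*^2$. Whatever $M$ computes can then be computed from one aggregate at the target level.

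**Role of the Dropout Tolerance.** The bound $|U\setminus Q|\le T$ is the standing assumption of [1, §3.2]. It holds automatically if $T\ge n-t$. Otherwise clients can enforce it by refusing to sign a set smaller than $n-T$.

The printed statement of [1, Theorem 2] omits this bound, although its proof needs it: the variance sum there may run past the last component $k=T$. Our second result shows that the unrestricted statement is false, and that part 1 proves it in every case where it is true.

**Theorem 2** (Tightness). *Under the same hypotheses, for every $Q$ with $|Q|\ge t$, some PPT adversary outputs a sample of $\texttt{Ideal}(Q)$, up to negligible error. The least noise level that an adversary can reach is therefore*

$$\min_{|Q|\ge t}\nu(Q)=\sigma_*^2\cdot\frac{t-c}{t-T_C}\cdot\frac{t}{\max(t,\,n-T)}.$$

The proof is in Appendix A. For example, with $n=5$, $t=3$, $T=1$ and $c=T_C=0$, a server that discards two uploads obtains level $\frac34\sigma_*^2$.

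## 4 Discussion

**Random Seeds.** The statement in [1] also quantifies over the honest noise seeds. They must be uniform, as both its protocol and its proof take them to be. Fixed seeds could be built into the adversary.

**Distinct Keys.** We read the distinctness check of Stage 1 as applying to individual public keys. This reading is necessary. Take $U=\{1,2,3,4\}$, $t=3$, $T=T_C=1$ and $C=\{3\}$, and suppose client 3 could present $A_1$ as its own masking key. With $N_2=Q=\{1,2,3\}$, the two pairwise masks in $y_2$ would cancel. This would expose $\Delta_2$ with noise level $\sigma_*^2/2$.

## 5 Related Work

The protocol, the privacy theorem and the telescoping noise computation are due to Jiang, Wang and Chen [1]. We know of no other proof of their theorem.

The closest argument is that of Bonawitz et al. [2]. We take from it the quorum count in Lemma 1, the reductions to the primitives in Lemma 2, and the idea of programming self masks once the survivors are known. Here the reductions only bound the probability of a bad event, and one argument serves all three kinds of seed. The hybrids that rewrite uploads, the random sharing of the aggregate and the separate hybrids for the noise all disappear.

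Comparing two worlds one good transcript at a time is Patarin's H-coefficient technique [4]. It is well known that pairwise masks on a connected graph hide everything but the sum. Gupta, Katz and Chopra [5] prove this for passive adversaries, and connectivity also underlies sparse versions of SecAgg [6, 7]. Our contribution is to combine these two ideas so that the passive argument handles an adaptive malicious server and the removable noise together.

Later systems such as Flamingo [8] and ViSA [9] obtain malicious security with different protocols, using a decryption committee and three servers respectively.

## 6 Conclusion

The privacy of SecAgg with `XNoise` follows from a quorum count, the unpredictability of unreleased seeds, and a translation of the mask table. The simulator changes one oracle entry, and the noise level that it certifies is exactly the level that a malicious server can reach.

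## A Proofs of the Noise Bounds

For a fixed $Q$, define the *retained noise*

$$\rho=\sum_{u\in L}\ \sum_{k=0}^{\min(d,T)}\xi_{u,k}.$$

The levels telescope: $\sum_{k=0}^{j}\sigma_k^2=\lambda\sigma_*^2/(n-j)$. Also $n-\min(d,T)=\max(|Q|,n-T)$. Hence, whenever its terms are read from distinct table entries,

$$\rho\sim\chi(\nu(Q)).\tag{2}$$

Note also that $t>c$, because $2t>n+c\ge2c$.

**Proof of Theorem 1, part 2.** If $|Q|\ge n-T$ and $|Q|\ge t$, then

$$\nu(Q)\ge\lambda\sigma_*^2\Bigl(1-\frac{c}{|Q|}\Bigr)\ge\lambda\sigma_*^2\Bigl(1-\frac{T_C}{t}\Bigr)=\sigma_*^2.\qquad\square$$

**Proof of Theorem 2.** Let everyone follow $\pi$, except that the server discards the uploads from outside $Q$. Unmasking gives it $\sum_{u\in Q}x_u$. It subtracts the corrupt clients' $x_u$ and the components whose seeds were released. This leaves $\sum_{u\in L}\Delta_u+\rho$. Seeds collide with negligible probability, so (2) gives the first claim.

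Among sets of size $j\ge t$, the least value of $\nu$ is $\lambda\sigma_*^2(j-c)/\max(j,n-T)$, attained when $Q\supseteq C$. This is nondecreasing in $j$, so the minimum is at $j=t$. By Theorem 1, part 1, no adversary does better. $\square$

## B Proof of the Privacy Guarantee

**Records.** The *record* of a real or simulated run consists of the coins of $M$, the honest clients and the key setup, all messages, and the oracle calls of $M$ with their answers. It does not include the rest of the oracle tables or the coins of `Ideal`. A record determines the view of $M$, the client $w$, the sets $Q$ and $N_u$, and the argument of every oracle call.

**Locked Secrets.** All honest secrets start out *locked*. At the moment when $Q$ is fixed, we unlock

- $a_u$ for $u\notin L$, and
- $b_u$ and the $g_{u,k}$ with $k>d$, for $u\in L$.

For distinct honest $u,v$, the seed $s_{uv}$ formed from their true keys is locked as long as both $a_u$ and $a_v$ are.

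**Good Records.** The *own call* of a seed $b_u$ or $g_{u,k}$ is the one that $\pi$ prescribes for $u$. The own calls of $s_{uv}$ are those that $u$ makes for a list entry with masking key $A_v$, and that $v$ makes for one with masking key $A_u$. Any other oracle call whose argument equals the seed is *stray*, whether $M$ or an honest client makes it.

A *forgery* occurs when an honest client accepts an honest client's signature on a message that the latter has not signed. A record is *good* if it has no forgery and no stray call to a seed while that seed is locked.

Finally, call distinct $u,v\in L$ *linked* if $v\in N_u$ in case $u$ uploads, and $u\in N_v$ in case $v$ uploads.

**Lemma 1** (Quorum). *In the absence of forgery, every honest $u$ that verifies a certificate has $V_u=Q$, and the links connect $L$.*

*Proof.* Any set of at least $t$ clients shares at least $2t-n>c$ members with the signers of $w$'s certificate. It therefore contains an honest $h$ that signed $Q$. Such an $h$ has $h\in L$ and $N_h\supseteq V_h=Q$, and so does $w$.

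Apply this to the signers of $u$'s certificate. Then $h$ signed both $V_u$ and $Q$. It signs only one set, so $V_u=Q$.

Now let $v\in L$. If $v$ does not upload, it is linked to $w$. Otherwise choose $h\in N_v$ as above. Then $v$ is equal or linked to $h$, and $h$ is equal or linked to $w$. $\square$

**Lemma 2** (Unpredictability). *The record of a real run is good except with negligible probability.*

*Proof.* Forgeries have negligible probability by UF-CMA. We also disregard the negligible event that two honest public keys coincide.

There are polynomially many seeds, so fix one and call it $\zeta$. Its *sources* are $a_u$ and $a_v$ if $\zeta=s_{uv}$, and $\zeta$ itself otherwise. Stop the run as soon as a forgery occurs or $\zeta$ is unlocked. We must bound the probability of a stray call to $\zeta$ in the stopped run. A reduction that plays the honest clients can detect this event, so each of the following changes alters its probability negligibly.

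*Channels.* By 2ODH, replace the encryption key of each honest pair by an independent uniform key. Do so wherever either member derives it from the other's public key, under whatever name that key is listed. The 2ODH oracles supply their other agreements.

By INT-CTXT, decrypt under these uniform keys by looking up the honestly produced ciphertexts and rejecting all others. By IND-CPA, encrypt zeros under these keys, and keep the true plaintexts in the lookup table.

*Shares.* With no forgery, honest clients are listed with their true keys. So a share of a source that is meant for an honest client now exists only in that client's memory or in the lookup table. The label check prevents it from being taken for a share of another secret.

By Lemma 1, Stages 4 and 5 release nothing unless $V_u=Q$, so they release neither a locked secret nor a share of one. Thus the only shares of a source that affect the stopped run are the at most $c<t$ shares meant for corrupt clients. Replace these by uniform values, which does not change the distribution.

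*The seed.* If $\zeta=s_{uv}$, then $a_u$ and $a_v$ are now used only for their public keys and for key agreement. By 2ODH, replace $\zeta$ by a uniform string, both in its own calls and in the test for stray calls. The other kinds of seed are uniform already.

Now $\zeta$ is uniform, and the run uses it only as the argument of its own calls. Answer these from one private sample instead of the table. This changes nothing before the first stray call, and it makes the run independent of $\zeta$. With at most $q$ oracle calls in total, a stray call has probability at most $q/2^\eta$. $\square$

The rest of the proof uses no computational assumption.

**Lemma 3** (Translation). *Fix a good record. For $x\in G^{U\setminus C}$, let $P(x)$ be the probability that a uniform table $O$ gives $M$ its recorded answers and satisfies (1) for every recorded honest upload. Then $P(x)=f\bigl(\sum_{u\in L}x_u\bigr)$ for some function $f$.*

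*Proof.* For any $\delta\in G$, consider two moves.

- For honest $u\notin L$, add $\delta$ to $x_u$ and subtract $\delta$ from $O(b_u)$.
- For linked $u,v\in L$, add $\delta$ to $x_u$, subtract $\delta$ from $x_v$, and subtract $\gamma_{uv}\delta$ from $O(s_{uv})$.

In both moves the seed is never unlocked, so only its own calls read the changed entry. In the second move, each of $u,v$ that uploads has the other's true key on its list exactly once. It therefore uses the entry exactly once, with sign $\gamma_{uv}$ for $u$ and $-\gamma_{uv}$ for $v$.

Both moves thus preserve the answers to $M$ and all honest uploads. They also permute the tables, so they preserve $P$. Since the links connect $L$, the moves lead from $x$ to any vector with the same sum over $L$. $\square$

**Proof of Theorem 1, part 1.** Fix a good record $\tau$ from either world. We show that it is equally likely in both. Its coins have the same probability in both, so condition on them.

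Uploads are the only honest messages computed from the tables or the updates. A run therefore produces $\tau$ exactly when the answers to $M$ and the honest uploads take their recorded values. Let $E$ be the event that the noise tables give $M$ its recorded answers. These tables are independent of $O$, so Lemma 3 gives

$$\Pr_{\rm real}[\tau]=\mathbb E\Bigl[\mathbf 1_E\,f\Bigl(\sum_{u\in L}x_u\Bigr)\Bigr].\tag{3}$$

If no honest client verifies a certificate in $\tau$, then `SIM` overwrites nothing, and both worlds give $\Pr[E]\,f(0)$.

Otherwise $\tau$ fixes $w$ and $Q$. Draw the noise $\rho^*$ for this $Q$ in advance, and let $O'$ be $O$ with $z'$ subtracted at $b_w$. Given $\rho^*$ and the noise tables, $O'$ is uniform.

The seed $b_w$ is locked until the overwrite, so the only earlier call to it is that of $w$, which returns $O'(b_w)+z'$. Every other mask call is answered according to $O'$. The conditions on $O'$ are thus those of Lemma 3 with input $z'$ for $w$ and $0$ for all other honest clients. Hence

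$$\Pr_{\rm sim}[\tau]=\mathbb E\bigl[\mathbf 1_E\,f(z')\bigr].\tag{4}$$

Put $Y=\sum_{u\in L}\bigl(\Delta_u+\sum_{d<k\le T}\xi_{u,k}\bigr)$. The arguments of $f$ in (3) and (4) are $Y+\rho$ and $Y+\rho^*$. The seeds in $\rho$ are never unlocked, so each addresses an entry that no other call in $\tau$ reads. Therefore $\rho$ is independent of $(\mathbf 1_E,Y)$, and by (2) it has law $\chi(\nu(Q))$. The same holds for $\rho^*$ by definition, so (3) and (4) are equal.

The two worlds thus give the same probability to every good record. Their statistical distance is at most the probability that a real record is not good, which is negligible by Lemma 2. $\square$
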